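# How Much Can Stronger Opponents Help in a Random Knockout Tournament?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study random knockout tournaments in which player $i$ beats player $j$ with probability $v_i/(v_i+v_j)$. Adler, Cao, Karp, Peköz and Ross noticed that raising the value of an opponent can increase the strongest player's win probability; in their example the increase is about $3\times10^{-6}$. We determine how large the effect can be when any number of opponents are strengthened and none overtakes the strongest player. Under every format, a win probability $p$ can rise to at most $\sqrt p$. For every $p\in(0,1)$, large tournaments with one match per round approach this bound. For the balanced format with $n=2^s$ players, the corresponding bound is $p^{\ln 2}$ up to a constant factor, and the largest ratio of the new probability to the old is of order $n^\gamma$, where $\gamma=\log_2(1+\sqrt2)-5/4$.

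## 1 Introduction

Players $1,\dots,n$, $n\ge2$, have positive values $v=(v_1,\dots,v_n)$. Whenever $i$ meets $j$, player $i$ wins with probability $p_{ij}=v_i/(v_i+v_j)$, independently of other matches, and the loser leaves. A *format* is a list of positive integers $m_1,\dots,m_r$ with sum $n-1$ such that $2m_k\le n_k$, where $n_k=n-\sum_{l<k}m_l$. In round $k$, a set of $m_k$ disjoint pairs is drawn uniformly from the $n_k$ remaining players. These pairs play, and everyone else has a bye. Let $P_i=P_i(v)$ be the probability that $i$ is the last player left.

The *sequential format* has one match in each round. The *balanced format*, which we consider only for $n=2^s$, has no byes.

Call $w$ a *strengthening* of $v$ if
$$w_1=v_1\qquad\text{and}\qquad v_j\le w_j\le v_1\quad\text{for all } j\ge2 .$$
Thus no opponent of player 1 gets weaker, and player 1 remains a strongest player. It can nevertheless happen that $P_1(w)>P_1(v)$, because improved outsiders sometimes eliminate dangerous rivals. We ask how large the gain can be.

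Let $Q_i$ be the probability that the $i$th of $n$ independent exponential random variables with means $v_1,\dots,v_n$ is the largest. Section 3 shows that $P_1\le Q_1$ under every format when player 1 is strongest. Section 4 shows that $P_i\ge Q_i^2$ for every player and every format. It follows that every strengthening satisfies
$$P_1(w)\le\sqrt{P_1(v)} .$$
Section 5 treats the balanced format and shows that, for an absolute constant $C$,
$$P_1(w)\le C\,P_1(v)^{\ln2}\qquad\text{and}\qquad P_1(w)\le C\,n^{\gamma}P_1(v),$$
where
$$\gamma=\log_2(1+\sqrt2)-\tfrac54=0.02155\ldots$$
Section 6 constructs examples that attain the square root bound in the limit, and the two balanced bounds up to the value of $C$. In particular, stronger opponents can lift the favorite's chance from about $1/4$ to about $1/2$, or from about $1\%$ to about $10\%$, and no further.

## 2 Literature Review

The model and the question come from Adler, Cao, Karp, Peköz and Ross [1]. They proved that a strongest player wins with probability at least $v_1/\sum_jv_j$, and gave further bounds for all players. They also showed that $P_1$ is decreasing in the opponents' values when $n=3$, whereas for the balanced format with $n=4$,
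$$P_1(2,1,1,\tfrac1{100})\approx0.518858<0.518861\approx P_1(2,1,1,\tfrac1{99}).$$
We know of no published result on the largest possible size of this effect. We borrow two devices from [1]. One is to follow a function of the remaining players that forms a submartingale or supermartingale. The other is formula (5) below, which they obtain using surrogates.

Maurer [9] compared knockout plans by the best player's chance of winning. Chung and Hwang [3] proved that, with these match probabilities and random placement in any bracket, larger values give larger win probabilities. Israel [5] showed that this can fail for more general match probabilities, and Hegarty, Martinsson and Wedin [4] studied such unfairness for general tournament rules. These three papers compare different players in one field, whereas we compare one player in two fields.

Ben-Naim, Redner and Vazquez [2] found different scaling exponents for the sequential and balanced formats in a model with a fixed upset probability. Our constants $1/2$ and $\ln2$ have the same origin: a player who never loses plays about $2\ln n$ matches in the first format and $\log_2n$ in the second.

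Representing such matches by exponential lifetimes is classical; see Kaminsky, Luks and Nelson [6]. The $Q_i$ are the win probabilities when players are removed one at a time by Luce's choice rule [8] with weights $1/v_j$. The function $\Psi$ in Section 5 is the bound of Lai and Robbins [7] on an expected maximum, applied to exponential variables.

## 3 Upper Bound on the Strongest Player's Win Probability

Let $T_1,\dots,T_n$ be independent exponential random variables with means $v_1,\dots,v_n$. For a set $S$ of players, let $Q_i(S)=P(T_i=\max_{j\in S}T_j)$ if $i\in S$, and let $Q_i(S)=0$ otherwise. Write $Q_i=Q_i(v)$ when $S$ contains everyone. Then
$$Q_1=E\exp\Big(-\max_{j\ge2}T_j/v_1\Big),\tag{1}$$
so $Q_1$ is decreasing in each of $v_2,\dots,v_n$.

**Theorem 1.** *If $v_1\ge v_j$ for all $j$, then $P_1\le Q_1$ under every format.*

We first examine a single round. Put
$$\lambda_j=1/v_j,\qquad \sigma_{ij}=\frac1{\lambda_i+\lambda_j},\qquad F_j(t)=1-e^{-\lambda_jt},\qquad f_j=F_j' ,$$
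so that $p_{ij}=\lambda_j\sigma_{ij}$. Integrals are over $t\in(0,\infty)$ unless indicated otherwise. Let $S'$ be the set of survivors of a round with $m$ matches among the $n$ players, and let $\Phi_m=E[Q_1(S')]$. Thus $\Phi_0=Q_1$.

The draw divides the players into *cells*, each a matched pair or a single player with a bye. For $i,j,l\ne1$ define
$$G_{\{1\}}=1,\qquad G_{\{1,i\}}=\lambda_i\sigma_{1i},\qquad G_{\{j\}}=F_j,\qquad G_{\{j,l\}}=\sigma_{jl}(\lambda_lF_j+\lambda_jF_l).$$
For the cell of player 1 this is the probability that 1 survives. For any other cell it is the distribution function of a fresh exponential variable whose mean is the survivor's value. Consequently,
$$\Phi_m=E\int f_1\prod_{\text{cells }C}G_C ,\tag{2}$$
where the expectation is over the draw. Since $f_j=\lambda_j(1-F_j)$, we also have
$$G_{\{j,l\}}-F_jF_l=\sigma_{jl}(f_jF_l+f_lF_j).\tag{3}$$

**Lemma 1.** *If $v_1\ge v_j$ for all $j$, then $\Phi_m\le\Phi_{m-1}$ for $1\le m\le n/2$.*

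**Proof.** Cancelling a uniformly chosen match turns a uniform draw with $m$ matches into a uniform draw with $m-1$ matches. Hence $m(\Phi_{m-1}-\Phi_m)$ is the expected sum, over the $m$ matches, of the change in the integral in (2) when that match is cancelled.

Cancelling a match $\{j,l\}$ not involving player 1 lowers its factor by the amount (3). Cancelling $\{1,i\}$ replaces $\lambda_i\sigma_{1i}$ by $F_i$. In the latter case let $H$ be the product of the factors of the other cells. Because $f_1(F_i-\lambda_i\sigma_{1i})=-\sigma_{1i}(f_1F_i)'$, and $f_1F_i$ vanishes at $0$ and $\infty$, the change is
$$\int f_1(F_i-\lambda_i\sigma_{1i})H=\sigma_{1i}\int f_1F_iH' .$$
Expand $H'$ by the product rule and collect the terms containing each $f_j$. This gives
$$m(\Phi_{m-1}-\Phi_m)=\sum_{j\ge2}\int f_1f_j\,E[A_jR_j].$$
Here $R_j\ge0$ is the product of $G_C$ over the cells containing neither 1 nor $j$, and

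- $A_j=0$ if 1 plays $j$, or if both have byes;
- $A_j=\sigma_{1i}F_i$ if 1 plays $i$ and $j$ has a bye;
- $A_j=-\sigma_{ji}F_i$ if $j$ plays $i$ and 1 has a bye;
- $A_j=\sigma_{1i}\sigma_{jl}(\lambda_lF_i-\lambda_iF_l)$ if 1 plays $i$ and $j$ plays $l$ in different matches.

Interchanging 1 and $j$ preserves the distribution of the draw and leaves $R_j$ unchanged. It therefore suffices to show that the values of $A_j$ before and after the interchange have a nonnegative sum.

In the second and third cases the sum is $(\sigma_{1i}-\sigma_{ji})F_i$, which is nonnegative because $\lambda_1\le\lambda_j$. In the fourth case it is $(\sigma_{1i}\sigma_{jl}-\sigma_{1l}\sigma_{ji})(\lambda_lF_i-\lambda_iF_l)$. Now
$$\sigma_{1i}\sigma_{jl}-\sigma_{1l}\sigma_{ji}=\sigma_{1i}\sigma_{jl}\sigma_{1l}\sigma_{ji}\,(\lambda_j-\lambda_1)(\lambda_l-\lambda_i),$$
while
$$\lambda_lF_i(t)-\lambda_iF_l(t)=\lambda_i\lambda_l\int_0^t(e^{-\lambda_ix}-e^{-\lambda_lx})\,dx$$
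has the sign of $\lambda_l-\lambda_i$. So this sum is also nonnegative. ∎

**Proof of Theorem 1.** Apply Lemma 1 to the set $S$ of players remaining at the start of each round that player 1 reaches. It shows that $Q_1(S)$ is a supermartingale. Its initial value is $Q_1$, and its final value is the indicator that player 1 wins. ∎

## 4 Lower Bounds on Win Probabilities and the Square Root Bound

The next bound needs no assumption about the order of the values.

**Theorem 2.** *Under every format, $P_i\ge Q_i^2$ for every player $i$.*

We may take $i=1$. Let $G=\prod_{j\ge2}F_j$, and for $j\ge2$ put
$$u_j=p_{j1}=\lambda_1\sigma_{1j},\qquad \eta_j=\frac{f_j}{F_j},\qquad \pi_j=\frac1{\lambda_1Q_1}\int f_1G\,\eta_j .$$
Since $G\sum_j\eta_j=G'$, equation (1) shows that $\sum_{j\ge2}\pi_j=1$. The proof uses two lemmas.

**Lemma 2.** *If $j,l\ge2$ and $v_j\ge v_l$, then $\pi_ju_l\ge\pi_lu_j$.*

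**Proof.** Assume $j\ne l$. Then $Q_1(\pi_ju_l-\pi_lu_j)=\int gH$, where
$$g=e^{-\lambda_1t}(u_lf_jF_l-u_jf_lF_j),\qquad H=\prod_{i\ne1,j,l}F_i .$$
Direct integration gives
$$\int e^{-\lambda_1t}f_jF_l=u_j\,\frac{\lambda_j\lambda_l}{\lambda_1(\lambda_1+\lambda_j+\lambda_l)},$$
and so $\int g=0$. The ratio
$$\frac{f_jF_l}{f_lF_j}=\frac{\lambda_j(e^{\lambda_lt}-1)}{\lambda_l(e^{\lambda_jt}-1)}$$
is nondecreasing in $t$, because $(y^\kappa-1)/(y-1)$ is nondecreasing in $y>1$ when $\kappa\ge1$. Hence there is a $t_0$ such that $g\le0$ before $t_0$ and $g\ge0$ after it. As $H$ is nondecreasing, $\int gH=\int g\,(H-H(t_0))\ge0$. ∎

**Lemma 3.** *Let $q$ be the probability that player 1 is eliminated in a round with $m$ matches. Then $\Phi_m\ge(1-q/2)\,Q_1$.*

**Proof.** A given pair is matched with probability $\mu=m/\binom n2$, so $q=\mu\sum_{j\ge2}u_j$. By (3) and the identity $\lambda_i/F_i=\lambda_i+\eta_i$,
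$$G_{\{j,l\}}=F_jF_l\,[1+\sigma_{jl}(\eta_j+\eta_l)],\qquad G_{\{1,i\}}=F_i\,[1-u_i+\sigma_{1i}\eta_i].$$
Let $i$ denote the opponent of player 1, reading $u_i$ and $\sigma_{1i}\eta_i$ as $0$ if player 1 has a bye. Multiplying out and discarding nonnegative terms, we obtain
$$\prod_CG_C\ge G\,\Big[1-u_i+\sigma_{1i}\eta_i+(1-u_i)\sum_{(j,l)}\sigma_{jl}\eta_j\Big],$$
where the sum is over the ordered pairs of players other than 1 who are matched with each other. Thus, by (2),
$$\frac{\Phi_m}{Q_1}\ge1-q+\mu\sum_{j\ge2}\pi_ju_j+E\sum_{(j,l)}\pi_j(1-u_i)\lambda_1\sigma_{jl}.\tag{4}$$

The last expectation does not increase if $u_i$ is replaced by $u_l$. To see this, fix $j$. The replacement lowers its term by $\pi_j\lambda_1(u_l-u_i)\sigma_{jl}$, which is nonnegative if player 1 has a bye. Otherwise, combine the draw with the one in which $i$ and $l$ are interchanged. The two decreases add to
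$$\pi_j\lambda_1(u_l-u_i)(\sigma_{jl}-\sigma_{ji})\ge0,$$
since both differences have the sign of $v_l-v_i$.

Now $(1-u_l)\lambda_1\sigma_{jl}=u_lp_{jl}$. Setting $p_{jj}=1/2$, we therefore get from (4) that
$$\frac{\Phi_m}{Q_1}\ge1-q+\mu\sum_{j,l\ge2}\pi_ju_lp_{jl}=1-\frac q2+\mu\sum_{2\le j<l}(\pi_ju_l-\pi_lu_j)\Big(p_{jl}-\frac12\Big).$$
Every term of the last sum is nonnegative by Lemma 2. ∎

**Proof of Theorem 2.** The variable $Q_1(S')$ vanishes outside an event of probability $1-q$. By the Cauchy–Schwarz inequality and Lemma 3,
$$E[Q_1(S')^2]\ge\frac{\Phi_m^2}{1-q}\ge\frac{(1-q/2)^2}{1-q}\,Q_1^2\ge Q_1^2 .$$
Applying this in every round shows that $Q_1(S)^2$ is a submartingale, where $S$ is the set of remaining players. Its final value is the indicator that player 1 wins. ∎

Because $Q_1$ is monotone in the opponents' values, the two theorems limit how far $P_1$ can be from monotone.

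**Theorem 3.** *If $w$ is a strengthening of $v$, then $P_1(w)\le\sqrt{P_1(v)}$. This holds for every format, and even if the two tournaments use different formats.*

**Proof.** By Theorem 1, equation (1) and Theorem 2,
$$P_1(w)\le Q_1(w)\le Q_1(v)\le\sqrt{P_1(v)}.\qquad∎$$

## 5 Bounds on the Gain in the Balanced Format

**Theorem 4.** *Let $n=2^s$, let $w$ be a strengthening of $v$, and put $\alpha=\max_{j\ge2}v_j/v_1\le1$. Under the balanced format,*

*(i) $P_1(w)\le e^{8\alpha}\,P_1(v)^{\ln2}$;*

*(ii) $P_1(w)\le e^{10}\,n^{\gamma}\,P_1(v)$.*

From now on player 1 is strongest, and the values are scaled so that $v_1=1$.

For any format, define the *protected tournament* to be the one in which player 1 is declared the winner of every match it plays. Let $V_k$ be the value of its opponent in round $k$ of this tournament, with $V_k=0$ for a bye. Comparing the probability of each history in the protected and actual tournaments gives
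$$P_1=E\prod_k\frac1{1+V_k}.\tag{5}$$

The balanced format is equivalent to placing the players uniformly at random in a fixed symmetric bracket. The opponents of player 1 are then divided at random into *blocks* of sizes $1,2,\dots,2^{s-1}$, and $V_k$ is the value of the winner of the $k$th block.

Let $L(x)=\log_2(1+x)$ and $z_j=L(v_j)\in(0,1]$. For a nonempty set $S$ of opponents define
$$\Psi(S)=\min_{t\in\mathbb R}\Big\{t+\sum_{j\in S}z_je^{-t/z_j}\Big\},$$
and write $\Psi(v)$ when $S=\{2,\dots,n\}$. The minimum occurs where $\sum_{j\in S}e^{-t/z_j}=1$, and hence at some $t\ge0$. It follows that $\Psi$ is increasing in each $v_j$, and that $\Psi(\{j\})=z_j$.

We shall compare $P_1$ with $e^{-\Psi(v)}$. The comparison rests on three facts about the functions
$$K(x,y)=L(x)\ln(1+y/x)-\ln(1+y),\qquad d(x,y)=\frac{(x-y)^2}{x+y}.$$

**Lemma 4.** *For $x,y\in(0,1]$:*

*(a) $K(x,y)\ge0$ if $y\le x$;*

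*(b) $K(x,y)+K(y,x)\ge-\frac32\,d(x,y)$;*

*(c) $K(x,y)\le\gamma\ln2$.*

**Proof.** (a) The function $y\mapsto(1+y/x)^{L(x)}-(1+y)$ is concave and vanishes at $y=0$ and $y=x$.

(b) Using $\ln t\ge1-1/t$ and then $0<L'\le1/\ln2<3/2$,
$$\begin{aligned}K(x,y)+K(y,x)&=L(x)\ln\frac{x+y}{2x}+L(y)\ln\frac{x+y}{2y}\\&\ge-\frac{(x-y)(L(x)-L(y))}{x+y}\ge-\frac32\,d(x,y).\end{aligned}$$

(c) Since $K(1,y)=0$, assume $x<1$, and put $z=L(x)$. By the weighted arithmetic–geometric mean inequality,
$$1+y=(1-x)+x\Big(1+\frac yx\Big)\ge\Big(\frac{1-x}{1-z}\Big)^{1-z}\Big(\frac xz\Big)^z\Big(1+\frac yx\Big)^z .$$
Hence $K(x,y)\le g(z)\ln2$, where
$$g(z)=z\log_2\frac z{2^z-1}+(1-z)\log_2\frac{1-z}{2-2^z}.$$
With $c=\frac12\ln2$ we have $2^z-1=2^{1+z/2}\sinh(cz)$ and $2-2^z=2^{(3+z)/2}\sinh(c(1-z))$. Substituting,
$$g(z)=-\tfrac32-\log_2c-\chi(z)-\chi(1-z),\qquad \chi(z)=z\log_2\frac{\sinh(cz)}{cz}.$$
The function $\ln(\sinh(t)/t)$ is the cumulant generating function of the uniform distribution on $[-1,1]$, so it is nonnegative, increasing and convex for $t\ge0$. Thus $\chi$ is convex, and $g$ is concave and symmetric about $1/2$. Therefore
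$$g(z)\le g(\tfrac12)=-1-\tfrac12\log_2\big((\sqrt2-1)(2-\sqrt2)\big)=\gamma.\qquad∎$$

**Lemma 5.** *Under the balanced format, $P_1(v)\ge e^{-\Psi(v)-8\alpha}$.*

**Proof.** Let $S_k$ be the set of opponents remaining at the start of round $k$ of the protected tournament. We claim that for $k<s$, with all expectations conditional on $S_k$,
$$E\ln(1+V_k)\le\Psi(S_k)-E\Psi(S_{k+1})+8\,E[V_{k+1}-V_k].\tag{6}$$
Let $N=|S_k|\ge3$. Let $X$ and $Y$ be the values of two independent uniformly chosen members of $S_k$, and put $D=E\,d(X,Y)$. Note that $V_k$ is distributed as $Y$. We prove (6) in four steps.

1. The opponent of player 1 in round $k+1$ is the winner of a uniformly chosen pair of distinct members of $S_k$. A match between values $x$ and $y$ has a winner of expected value $\frac12(x+y)+\frac12d(x,y)$. Hence
$$E[V_{k+1}-V_k]=\frac N{N-1}\cdot\frac D2\ge\frac D2 .$$

2. Put $p(x)=E[x/(x+Y)]$. A member $j$ of $S_k$ survives the round with probability at most $p(v_j)$. Since $\sum_{j\in S_k}p(v_j)=N/2\ge1$, there is a $\tau\ge0$ for which the numbers $\nu_j=p(v_j)e^{-\tau/z_j}$, $j\in S_k$, sum to 1. Taking $t=\tau$ in the definition of $\Psi$ gives
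$$E\Psi(S_{k+1})\le\tau+\sum_j\nu_jz_j .$$
On the other hand, $e^y\ge1+y$ shows that for every $t$,
$$z_je^{-t/z_j}\ge\nu_j\big(z_j-z_j\ln p(v_j)+\tau-t\big).$$
Summing over $j$ and combining the two bounds, we obtain
$$\Psi(S_k)-E\Psi(S_{k+1})\ge-\sum_j\nu_jz_j\ln p(v_j)=E\big[-\omega(X)L(X)\ln p(X)\big],$$
where $\omega(x)=Np(x)e^{-\tau/L(x)}$. The function $\omega$ is positive and increasing, and $E\,\omega(X)=1$.

3. For fixed $x$, Jensen's inequality and $\ln t\le t-1$ give
$$\begin{aligned}\ln p(x)+E\ln\Big(1+\frac Yx\Big)&\le\ln E\Big[\frac{x+X}{x+Y}\Big]\le E\Big[\frac{x+X}{x+Y}\Big]-1\\&=\frac12E\Big[\frac{(X-Y)^2}{(x+X)(x+Y)}\Big]\le\frac D{2x}.\end{aligned}$$
As $L(x)\le3x/2$, step 2 now yields
$$\Psi(S_k)-E\Psi(S_{k+1})\ge E\ln(1+Y)+E[\omega(X)K(X,Y)]-\tfrac34D .$$

4. Let $\Omega=\min(\omega(X),\omega(Y))$. If $X\le Y$ then $\omega(X)=\Omega$, and if $X>Y$ then $K(X,Y)\ge0$ by Lemma 4(a). Using this, and then symmetry and Lemma 4(b),
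$$E[\omega(X)K(X,Y)]\ge E[\Omega K(X,Y)]\ge-\tfrac34E[\Omega\,d(X,Y)].$$
Put $\xi=\sqrt X-E\sqrt X$ and $\zeta=\sqrt Y-E\sqrt Y$. Since
$$(\sqrt x-\sqrt y)^2\le d(x,y)\le2(\sqrt x-\sqrt y)^2,$$
we have $D\ge2E\xi^2$ and $d(X,Y)\le4\xi^2+4\zeta^2$. By independence,
$$E[\Omega\,d(X,Y)]\le4E[\omega(Y)\xi^2]+4E[\omega(X)\zeta^2]=8E\xi^2\le4D .$$

Steps 3 and 4 give $\Psi(S_k)-E\Psi(S_{k+1})\ge E\ln(1+V_k)-4D$, and (6) follows from step 1.

In the last round only one opponent remains, and $\ln(1+V_s)\le L(V_s)=\Psi(S_s)$. Taking expectations in (6) and summing, we get
$$\sum_{k=1}^sE\ln(1+V_k)\le\Psi(v)+8E[V_s-V_1]\le\Psi(v)+8\alpha .$$
The lemma follows from (5) and Jensen's inequality. ∎

**Lemma 6.** *Under the balanced format, $P_1(v)\le e^2n^\gamma e^{-\Psi(v)}$.*

**Proof.** Define $t$ by $e^{-t}=n^{-\gamma}P_1$, and fix $j\ge2$. The analogue of (5) for player $j$ is $P_j=E\prod_k(1+V_k'/v_j)^{-1}$, where the $V_k'$ are the values of the block winners after players 1 and $j$ have exchanged places. Only one block is affected, so we may take $V_k'=V_k$ for all the others. The factor of the affected block is at least $v_j/(1+v_j)=1-2^{-z_j}\ge z_j/2$. Hence
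$$P_j\ge\frac{z_j}2\,E\prod_k\Big(1+\frac{V_k}{v_j}\Big)^{-1}\ge\frac{z_j}2\,E\Big[\Big(n^{-\gamma}\prod_k\frac1{1+V_k}\Big)^{1/z_j}\Big]\ge\frac{z_j}2\,e^{-t/z_j}.$$
The second inequality is Lemma 4(c), applied in each of the $s$ rounds. The third is Jensen's inequality, which applies because $1/z_j\ge1$. Since the $P_j$ sum to at most 1, we conclude that $\Psi(v)\le t+2$. ∎

**Proof of Theorem 4.** Part (ii) follows from Lemmas 5 and 6 and the monotonicity of $\Psi$:
$$P_1(w)\le e^2n^\gamma e^{-\Psi(w)}\le e^2n^\gamma e^{-\Psi(v)}\le e^{10}n^\gamma P_1(v).$$

For (i), let $\tau\ge0$ solve $\sum_{j\ge2}e^{-\tau/v_j}=1$. Since $z_j\le v_j/\ln2$, the choice $t=\tau/\ln2$ shows that $\Psi(v)\ln2\le\tau+\alpha$. Let $W=\max_{j\ge2}T_j$. For $y\ge0$,
$$P(W\le\tau-y)\le\exp\Big(-\sum_{j\ge2}e^{-(\tau-y)/v_j}\Big)\le\exp(-e^{y/\alpha}).$$
By (1), therefore,
$$e^\tau Q_1(v)=Ee^{\tau-W}\le1+\int_0^\infty e^y\exp(-e^{y/\alpha})\,dy=1+\alpha\int_1^\infty x^{\alpha-1}e^{-x}\,dx\le e^\alpha .$$
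Combining these estimates with Theorem 1 and Lemma 5 gives
$$P_1(w)\le Q_1(w)\le Q_1(v)\le e^{2\alpha-\Psi(v)\ln2}\le e^{(2+8\ln2)\alpha}P_1(v)^{\ln2}.$$
As $2+8\ln2<8$, this proves (i). ∎

## 6 Special Case Values That Give the Largest Gains

**Theorem 5.** *(i) Let $\theta=1/2$ for the sequential format and $\theta=\ln2$ for the balanced format. For either format and every $p\in(0,1)$, there is a sequence of pairs $(v,w)$, with $w$ a strengthening of $v$ and $n\to\infty$, along which*
$$P_1(v)\to p\qquad\text{and}\qquad P_1(w)\to p^\theta .$$

*(ii) For every $n=2^s$ there are values $v$ and a strengthening $w$ such that, under the balanced format,*
$$P_1(w)\ge e^{-5}n^\gamma P_1(v).$$

All the examples have the same form. Player 1 has value 1, there are $M$ *rivals* of value $a<1$, and the other $n-1-M$ players are *outsiders* of value $b<a$. Write $P(b)$ for the resulting win probability of player 1. Only the outsiders are strengthened, from a value near 0 to one at which they eliminate nearly all the rivals before the rivals can meet player 1.

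For a given format put $\rho_k=m_k/n_k$ and
$$B(u)=\prod_k(1-2\rho_ku).$$
This is the win probability of a player who loses each of its matches with probability $u$. It is the product that appears in Theorem 2 of [1].

**Lemma 7.** *If $\varepsilon=b/(a+b)\le1/3$, then under every format*
$$P(b)\ge B\Big(\frac b{1+b}\Big)\exp\big(-8aM\,B(\varepsilon)\big).$$

**Proof.** In the protected tournament, let $I_k$ indicate that player 1 plays in round $k$. The $I_k$ are independent with means $2\rho_k$. Let $J=\sum_kI_k$, and let $A$ be the number of rivals whom player 1 meets. Let $\widetilde E$ denote expectation under the measure with density proportional to $(1+b)^{-J}$. By (5) and Jensen's inequality,
$$P(b)\ge E\big[(1+b)^{-J}e^{-aA}\big]=B\Big(\frac b{1+b}\Big)\widetilde Ee^{-aA}\ge B\Big(\frac b{1+b}\Big)e^{-a\widetilde EA}.$$
The change of measure leaves the conditional distribution given $I=(I_1,\dots,I_r)$ unchanged, and $\widetilde EI_k\le2\rho_k$.

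Condition on $I$ and on the rounds before round $k$. A rival who is still present is eliminated in round $k$ with probability at least
$$\frac{2m_k\varepsilon}{n_k-1}\quad\text{if } I_k=0,\qquad\qquad\frac{1+(2m_k-2)\varepsilon}{n_k-1}\quad\text{if } I_k=1.$$
Both quantities are at least $2\rho_k\varepsilon$. So, given $I$, a specified rival reaches round $k$ with probability at most
$$\prod_{l<k}(1-2\rho_l\varepsilon)=\frac{B(\varepsilon)}{\prod_{l\ge k}(1-2\rho_l\varepsilon)}\le B(\varepsilon)\,n_k^{2\varepsilon}\le B(\varepsilon)\,n_k^{2/3}.$$
Here we used $1-2\varepsilon\rho\ge(1-\rho)^{2\varepsilon}$ and $\prod_{l\ge k}(1-\rho_l)=1/n_k$. If the rival reaches round $k$ and $I_k=1$, it meets player 1 with probability $1/(n_k-1)$. Hence
$$\widetilde EA\le MB(\varepsilon)\sum_k\frac{2m_k}{n_k^{1/3}(n_k-1)}\le MB(\varepsilon)\sum_{l=2}^n\frac2{(l-1)^{4/3}}\le8MB(\varepsilon),$$
where round $k$ is compared with the $m_k$ terms having $n_k-m_k<l\le n_k$. ∎

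**Lemma 8.** *Fix $n$, $M$ and $a$, and let $P(0)=\lim_{b\downarrow0}P(b)$.*

*(a) Under the sequential format, $P(0)=\prod_{l=2}^{M+1}\big(1-\frac{2a}{l(1+a)}\big)$.*

*(b) Under the balanced format, if $M=2^h<n$, then $P(0)\le(1+a)^{1-h}$.*

**Proof.** In the limit, an outsider always loses to player 1 or to a rival.

(a) Among player 1 and the rivals, the next two to meet each other are a uniformly chosen pair of those remaining. These $M+1$ players therefore play a sequential tournament of their own. When $l$ of them remain, player 1 is the next to lose with probability $\frac2l\cdot\frac a{1+a}$.

(b) In the limit, every block containing a rival is won by a rival. The $h$ largest blocks have sizes $2^ln/M$, $l=0,\dots,h-1$. Let $Z_l$ indicate that the block of size $2^ln/M$ contains no rival, and put $Z=\sum_lZ_l$. Then
$$EZ_l\le(1-2^l/M)^M\le e^{-2^l},$$
and (5) gives $P(0)\le(1+a)^{-h}E(1+a)^Z$. By convexity in $a\in[0,1]$, and because $Z$ distinct powers of 2 sum to at least $2^Z-1$,
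$$(1+a)^Z\le1+a(2^Z-1)\le1+a\sum_l2^lZ_l .$$
Since $\sum_{l\ge0}2^le^{-2^l}<1$, it follows that $E(1+a)^Z\le1+a$. ∎

**Proof of Theorem 5.** (i) We have $B(u)=\prod_{l=2}^n(1-2u/l)$ for the sequential format and $B(u)=(1-u)^{\log_2n}$ for the balanced format. In both cases
$$B(u)\le e\,n^{-u/\theta}\quad(0\le u\le\tfrac12),\qquad\quad-\ln B(u)\sim\frac u\theta\ln n\quad(u\to0,\ n\to\infty).\tag{7}$$
Let $R=\theta\ln(1/p)$. For a large integer $h$ take
$$M=2^h,\qquad n=2^{h^2},\qquad a=\frac R{\ln M},\qquad\varepsilon=\frac\theta h,\qquad b=\frac{a\varepsilon}{1-\varepsilon}.$$
Under $w$ the outsiders have value $b$. Under $v$ they have a value $\delta\in(0,b)$ so small that $|P(\delta)-P(0)|<1/h$.

Let $h\to\infty$. Then $a\to0$ and $(b/\theta)\ln n\to R$, while $MB(\varepsilon)\le e$ by (7). Lemma 7 and (7) therefore give
$$\liminf P_1(w)\ge e^{-R}=p^\theta .$$
Since $a\ln M=R$, Lemma 8 gives, for either format,
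$$\limsup P_1(v)\le e^{-R/\theta}=p .$$
Finally, $P_1(w)\le e^{8a}P_1(v)^\theta$ by Theorem 3 or Theorem 4(i). Together these three inequalities force both of the stated limits.

(ii) Take $a=\sqrt2-1$, $b=a^2$ and $M=2^{\lfloor s/2\rfloor}$. Then $\varepsilon=1-2^{-1/2}<1/3$ and $B(\varepsilon)=2^{-s/2}\le1/M$. By Lemmas 7 and 8,
$$P(b)\ge e^{-8a}(1+a^2)^{-s},\qquad P(0)\le2^{3/4}\,2^{-s/4}.$$
Choose $\delta\in(0,b)$ with $P(\delta)\le2\cdot2^{-s/4}$. Because $2^{1/4}/(1+a^2)=2^{1/4}/(4-2\sqrt2)=2^\gamma$,
$$\frac{P(b)}{P(\delta)}\ge\tfrac12e^{-8a}n^\gamma\ge e^{-5}n^\gamma.\qquad∎$$

*Remarks.*

1. Since $\sqrt p-p$ is largest at $p=1/4$, Theorems 3 and 5 show that the supremum of $P_1(w)-P_1(v)$, over all $n$, all formats and all strengthenings, is exactly $1/4$.

2. In the sequential examples of Theorem 5(i), all four terms of $P_1(w)\le Q_1(w)\le Q_1(v)\le\sqrt{P_1(v)}$ tend to $\sqrt p$. So both of the bounds $Q_1^2\le P_1\le Q_1$ for the strongest player are attained in the limit at every level of $Q_1$ in $(0,1)$.

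3. The exponent $\gamma$ does not extend to all formats. In the sequential format take $a=1/3$, $b=1/9$ and $M=\lfloor\sqrt n\rfloor$. Lemmas 7 and 8 show that $P(0)$ is of order $n^{-1/4}$, while $P(b)$ is at least a constant times $n^{-1/5}$. The gain is thus at least of order $n^{1/20}$.

4. We do not know whether the factor $e^{8\alpha}$ in Theorem 4(i) can be removed, or whether the square root bound holds, for a fixed format, when opponents may be stronger than player 1.
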